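\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\En}{\mathcal E}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\sgn}{\operatorname{sign}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Phase Harmonic Transpositions and Frequency Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rectifiers in convolutional networks produce phase harmonics, which keep the modulus of a filtered signal and multiply its phase by an integer $k$. They are used as frequency transpositions. We ask how much energy is guaranteed to arrive in the transposed frequency band. For every analytic signal, at least half of the energy of the second harmonic stays at positive frequencies, and one half is optimal. The third harmonic can send almost all the energy to negative frequencies, and higher harmonics can send all of it. For signals with frequencies in $[1,N]$, the smallest fraction left at positive frequencies has the exact order $(\log N)^{-2}$ if $k=3$ and $N^{-(k-3)/(k+1)}$ if $k\geq4$. For images, even the second harmonic can escape from the transposed disc. The proofs rely on a sharp bound for the distance from positive functions to Hardy spaces. It also gives the best constant $\pi/4$ in the Rochberg--Weiss commutator inequality for analytic signals.
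\end{abstract}

\noindent{\it Keywords:} harmonics, phase, analytic signals, Hardy spaces, wavelets.\\
{\it Math Subject Classification:} 42A50, 30H10, 42C40, 94A12.

\section{Introduction}

The phase harmonics of a complex number $z$ of phase $\varphi(z)$ are $[z]^k=|z|\,e^{ik\varphi(z)}$. They were introduced by \citet{MZR}, who showed that a rectified convolution is a weighted sum of the harmonics $[f]^k$ of a complex filtered signal $f=x\star\psi_\la$. Their usefulness rests on a transposition principle: if the frequencies of $f$ are in a band $S$, then those of $[f]^k$ should be essentially in $kS$. This principle explains why rectifiers correlate distant frequency bands. It also decides which correlations are kept for signal recovery \citep{MZR} and for models of stationary processes \citep{ZM}.

For the ordinary power $f^k$ and a convex band, the principle is exact. For phase harmonics, \citet{MZR} prove a version of it when $|f|$ and $e^{i\varphi(f)}$ are both band-limited, and they stress that this is a strong restriction. In fact it forces the phase to be affine, because $e^{i\varphi(f)}$ is then an entire function of exponential type with no zero. For other signals they give numerical evidence, and they leave the width of the transposed band uncharacterised. Harmonic zones of non-linear devices have long been studied for sinusoids in Gaussian noise \citep{Davenport}, but phase harmonics are meant for coherent structures, which are far from Gaussian. The instantaneous frequency of such signals may leave the frequency band \citep{Berry,Neyra}. Classical moment identities \citep{Cohen} put the mean frequency of $[f]^k$ in $kS$, but give no lower bound on the energy there.

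This paper asks what fraction of the energy of $[f]^k$ must lie in $kS$, whatever the signal. The answer changes abruptly at the third harmonic. If $f$ has only positive frequencies, we prove that at least half of the energy of $[f]^2$ is at positive frequencies, and that this constant is sharp. No positive fraction is guaranteed for $k=3$. For $k\geq4$ the transposition can go entirely in the wrong direction. For example, $f(u)=(u^2-1)^{-2/5}$, defined by continuation from the upper half-plane, has finite energy and only positive frequencies, yet
\[
[f]^4=\overline f .
\]
We compute the exact order of this reversal for band-pass signals. We also show that, for $k\geq2$, a transposed ball of $\R^d$ receives a guaranteed fraction of the energy if and only if $k=2$ and $d=1$.

The threshold has its origin in a theorem of \citet{HS} and \citet{NN}: a positive function in the Hardy space $H^{1/2}$ is constant, and the Koebe function shows that this fails for smaller exponents. We attach to the $k$th harmonic a function of $H^{2/(k+1)}$, which is positive when frequencies are reversed, and we prove a sharp quantitative form of their theorem. The method of subharmonic minorants, and the homogeneous subharmonic functions that we use, come from the work of \citet{Pichorides} on the Hilbert transform. This method gave the norm of the Riesz projection \citep{HV} and several refinements \citep{Melentijevic}. Those results concern linear operators. Non-linear commutators with powers of the modulus were bounded by \citet{RW} and \citet{IS} through complex interpolation. We obtain best constants for such commutators with the Riesz projection, on analytic signals.

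Section \ref{analytic} proves the sharp inequality and the frequency reversal. Section \ref{bandpass} gives the exact orders for band-pass signals. Section \ref{balls} studies the energy in transposed intervals and balls. Section \ref{wavelets} draws consequences for wavelet harmonic correlations.

{\bf Notations:}
The Fourier transform is $\widehat f(\om)=\int f(u)e^{-i\om.u}du$, and its support is called the spectrum of $f$. The projector $P_S$ multiplies $\widehat f$ by $1_S$, with $P_+=P_{[0,\infty)}$ and $P_-=P_{(-\infty,0]}$. We write $\|f\|_s$ for the $L^s$ norm and $\|f\|=\|f\|_2$. Functions in the Hardy space $H^q$ of the upper half-plane are identified with their boundary values \citep{Garnett}. An analytic signal is an element of $H^2=P_+L^2(\R)$. Constants $C$, and those implied by $\asymp$, may depend on $k$.

\section{Phase Harmonics of Analytic Signals}
\label{analytic}

The simplest frequency band is a half-line, which is equal to its own transposition. Section \ref{elem} collects elementary properties. Section \ref{distance} compares positive functions with Hardy functions, and Section \ref{sharp} derives from it the optimal energy bounds.

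\subsection{Transposed Energy}
\label{elem}

For $k\geq1$ and a non-zero $f\in L^2(\R^d)$, the fraction of the energy of $[f]^k$ in a set of frequencies $S$ is
\[
\En_k(f,S)=\frac{\|P_S[f]^k\|^2}{\|f\|^2}.
\]
It depends continuously on $f$, because of the Lipschitz bound of \citet{MZR}
\begin{equation}
\label{lip}
|[z]^k-[z']^k|\leq k\,|z-z'| .
\end{equation}
Phase harmonics commute with linear changes of the variable $u$. For any window $\chi\geq0$ they also satisfy
\begin{equation}
\label{window}
[\chi\,e^{i\la.u}f]^k=\chi\,e^{ik\la.u}\,[f]^k .
\end{equation}
The infimum of $\En_k(f,kS)$ over signals with spectrum in $S$ is therefore unchanged by an invertible affine transformation of $S$.

\paragraph{Second moments}
A non-zero band-limited $f\in L^2(\R^d)$ is Lipschitz and real analytic, so it vanishes only on a null set. Differentiating in polar coordinates gives, almost everywhere,
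\begin{equation}
\label{grad}
|\nabla[f]^k|^2=k^2\,|\nabla f|^2-(k^2-1)\,\big|\nabla|f|\big|^2 .
\end{equation}
This is the usual splitting of a bandwidth into amplitude and phase contributions \citep{Cohen}. If the spectrum of $f$ is in the unit ball $B(0,1)$ then $\|\nabla[f]^k\|\leq k\|f\|$, and the Chebyshev inequality gives
\begin{equation}
\label{cheb}
\En_k\big(f,B(0,(1+\delta)k)\big)\geq1-(1+\delta)^{-2}.
\end{equation}
For the transposed ball itself, where $\delta=0$, this bound is empty.

\subsection{Distance from Positive Functions to Hardy Spaces}
\label{distance}

Analyticity will be used through the following standard form of the sub-mean value inequality.

\begin{lemma}
\label{submean}
Let $q>0$ and let $\Psi$ be continuous and subharmonic on $\C$, with $|\Psi(w)|\leq C|w|^q$. Then $\int_\R\Psi(\zeta(u))\,du\geq0$ for all $\zeta\in H^q$.
\end{lemma}

{\it Proof:}
The integral is continuous in $\zeta\in L^q$. By density \citep[Chapter II, Section 3]{Garnett}, we may suppose that $\zeta$ is continuous on the closed half-plane and that $|\zeta(z)|^q=O(|z|^{-2})$. The subharmonic function $\Psi\circ\zeta$ is then below its Poisson integral:
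\[
\pi y\,\Psi(\zeta(iy))\leq\int\frac{y^2}{u^2+y^2}\,\Psi(\zeta(u))\,du .
\]
We conclude by letting $y\to\infty$. $\Box$

\paragraph{Subharmonic minorants}
For $0<q<2$, we set $\sigma=1$ if $q\leq1$ and $\sigma=-1$ if $q>1$. Define
\[
\Phi_q(w)=\sigma\,\rho^q\cos(q\theta)\quad\mbox{where}\quad-\sigma w=\rho\,e^{i\theta},\quad|\theta|\leq\pi .
\]
This continuous function is harmonic outside the ray $|\theta|=\pi$. Since $\sigma\sin(q\pi)\geq0$, near a non-zero point of this ray it is the maximum of its two harmonic continuations, and its means on circles centred at $0$ are non-negative. It is thus subharmonic. The next lemma fits it below a quadratic function.

\begin{lemma}
\label{minorant}
For $1/2<q<2$ there exists $A>0$ such that
\begin{equation}
\label{pointwise}
\forall w\in\C,\qquad|1-w|^2\geq\sin^2\Big(\frac\pi{2q}\Big)+A\,\Phi_q(w).
\end{equation}
\end{lemma}

{\it Proof:}
If $q=1$ then $\Phi_1(w)=-\Re w$ and we take $A=2$. Suppose that $\nu=|1-q|>0$. For $0<\theta<\min(\pi,\pi/q)$, let
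\[
b(\theta)=\frac{\sin\theta}{\sin q\theta}\,\Big(\frac{\sin\nu\theta}{\sin q\theta}\Big)^{1-q}.
\]
We first show that $\sigma b$ is strictly decreasing. For $|t|<\pi$ we have $t\cot t=1-\sum_{n\geq1}a_nt^{2n}$ with $a_n>0$. Hence
\[
\theta\,\frac{b'(\theta)}{b(\theta)}=-\sum_{n\geq1}a_n\,c_n\,\theta^{2n}\quad\mbox{with}\quad c_n=1+(1-q)^{2n+1}-(2-q)\,q^{2n}.
\]
If $q<1$ then $c_n>0$, because $(2-q)q<1$. If $q>1$, the average of the points $q-1$ and $q$ with weights $q-1$ and $2-q$ equals $1$, so the strict convexity of $t^{2n}$ gives $c_n<0$. In both cases $\sigma b'<0$.

Let $\theta_0=\pi/(2q)$, which is in the domain of $b$. We set $B=b(\theta_0)$ and $A=2B/q$. By symmetry in $\theta$, it is enough to minimize
\[
F(\rho,\theta)=|1-w|^2-A\,\Phi_q(w)=1+2\sigma\rho\cos\theta+\rho^2-\frac{2\sigma B}q\,\rho^q\cos q\theta
\]
over $\rho\geq0$ and $0\leq\theta\leq\pi$. A minimum exists because $q<2$. For $\rho_0=\sin\nu\theta_0=-\sigma\cos\theta_0$ we get $F(\rho_0,\theta_0)=\sin^2\theta_0<1$, so the minimum is not at $\rho=0$. The derivatives are
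\begin{align*}
\partial_\rho F&=2\sigma\,(\cos\theta+\sigma\rho-B\rho^{q-1}\cos q\theta),\\
\partial_\theta F&=2\sigma\rho\,(B\rho^{q-1}\sin q\theta-\sin\theta).
\end{align*}
The minimum is not at $\theta=\pi$, where $\partial_\theta F>0$.

Suppose that it is at $\theta=0$. Then $\partial_\rho F=0$ gives $\sigma B=\sigma\rho^{1-q}+\rho^{2-q}$, which is an increasing function of $\rho$. It also gives $\partial_\theta^2F=2\rho\,(q\rho-\nu)$. As $\partial_\theta F=0$ at this point, we must have $\rho\geq\nu/q$. It follows that
\[
\sigma b(\theta_0)=\sigma B\geq\frac\sigma q\Big(\frac\nu q\Big)^{1-q}=\sigma b(0^+),
\]
which contradicts the strict decay of $\sigma b$.

The minimum is therefore an interior critical point. The equation $\partial_\theta F=0$ gives $\sin q\theta>0$, so $\theta<\pi/q$, and $B\rho^{q-1}=\sin\theta/\sin q\theta$. The equation $\partial_\rho F=0$ then gives $\rho=\sin\nu\theta/\sin q\theta$. Hence $B=b(\theta)$, which forces $(\rho,\theta)=(\rho_0,\theta_0)$. $\Box$

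We can now make the theorem of \citet{HS} and \citet{NN} quantitative. The endpoint $q=1/2$ gives a weak type estimate, in the spirit of Kolmogorov's inequality for conjugate functions.

\begin{proposition}
\label{dist}
Let $R\in L^q(\R)$ with $R>0$ almost everywhere, and let $\zeta\in H^q$. If $1/2<q<2$ then
\begin{equation}
\label{strong}
\int R^{q-2}\,|R-\zeta|^2\,du\geq\sin^2\Big(\frac\pi{2q}\Big)\int R^q\,du .
\end{equation}
If $q=1/2$ then for all $t>0$
\begin{equation}
\label{weak}
\big|\{u:|\zeta(u)|\geq t\}\big|\leq\frac4{\sqrt t}\int R^{-1/2}\,|R-\zeta|\,du .
\end{equation}
\end{proposition}

{\it Proof:}
We apply (\ref{pointwise}) to $w=\zeta/R$, multiply by $R^q$ and integrate. Since $R^q\,\Phi_q(\zeta/R)=\Phi_q(\zeta)$, Lemma \ref{submean} proves (\ref{strong}).

For (\ref{weak}) we use the subharmonic function $\Psi(w)=\Phi_{1/2}(w-1)-1=\Re\sqrt{1-w}-1$, with principal square roots. It satisfies $|\Psi(w)|\leq|w|/|1+\sqrt{1-w}|\leq|w|^{1/2}$. If $w\notin\R$ then $\sqrt{1-w}$ and $\sqrt{-w}$ are in the same quadrant, so
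\[
|\sqrt{1-w}-\sqrt{-w}|=|\sqrt{1-w}+\sqrt{-w}|^{-1}\leq(|1-w|+|w|)^{-1/2}\leq\min(1,|w|^{-1/2}).
\]
By continuity, $\Psi(w)\leq\Phi_{1/2}(w)-1+\min(1,|w|^{-1/2})$ on all of $\C$. Lemma \ref{submean} then gives $|\{|\zeta|\geq4\}|\leq2\int\Phi_{1/2}(\zeta)\,du$. We apply this to $4\zeta/t$, and we conclude with
\[
\Phi_{1/2}(\zeta)=|\Im\sqrt\zeta|\leq|\sqrt\zeta-\sqrt R|\leq R^{-1/2}\,|R-\zeta| .\qquad\Box
\]

\subsection{Sharp Bounds and Frequency Reversal}
\label{sharp}

The proof is no harder if the modulus is raised to a power $p>0$. We write
\[
[z]^k_p=|z|^p\,e^{ik\varphi(z)}.
\]
This family joins the phase harmonic, where $p=1$, to the ordinary power, where $p=k$. The theorem shows that the worst case depends only on the ratio $k/p$.

\begin{theorem}
\label{main}
Let $k\geq1$ be an integer and $p>0$.

(i) If $k\leq3p$ then for all $f\in H^{2p}$
\begin{equation}
\label{mainineq}
\|P_+[f]^k_p\|\geq\cos\Big(\frac\pi4\Big(\frac kp-1\Big)\Big)\,\|[f]^k_p\|,
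\end{equation}
and the constant is the best possible. In particular, every analytic signal satisfies the sharp inequality
\begin{equation}
\label{half}
\|P_+[f]^2\|^2\geq\tfrac12\,\|f\|^2 .
\end{equation}

(ii) If $k=3p$ the best constant is $0$, but $P_+[f]^k_p\neq0$ for all non-zero $f\in H^{2p}$.

(iii) If $k>3p$ there is a non-zero $f\in H^{2p}$ such that $P_+[f]^k_p=0$. In particular, for each $k\geq4$ there is a non-zero analytic signal such that $[f]^k=\overline f$.
\end{theorem}

{\it Proof:}
Let $f\in H^{2p}$ be non-zero, so that $|f|>0$ almost everywhere. We decompose $[f]^k_p=h+\overline g$ with $h,g\in H^2$, and we define
\begin{equation}
\label{lift}
\zeta=f^kg,\qquad R=|f|^{k+p},\qquad\mbox{so that}\qquad R-\zeta=f^k\,\overline h .
\end{equation}
The last identity holds because $R=f^k\,\overline{[f]^k_p}$. By the H\"older inequality, $\zeta\in H^q$ for $q=2p/(k+p)<2$. Moreover $R^q=|f|^{2p}$ and $R^{q-2}|R-\zeta|^2=|h|^2$. If $k<3p$ then $q>1/2$, and (\ref{strong}) is the square of (\ref{mainineq}). If $k=3p$ then $q=1/2$. In this case $h=0$ would give $\zeta=R>0$, which contradicts (\ref{weak}).

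For optimality we use power singularities, as \citet{GK} did for the Hilbert transform. For $0<\epsilon<1/2$, let
\begin{equation}
\label{Geps}
G_\epsilon(z)=(-iz)^{-1/2+\epsilon}\,(1-iz)^{-2\epsilon}.
\end{equation}
This function has no zero. It belongs to $H^2$, since $|G_\epsilon(u+iy)|\leq|G_\epsilon(u)|$ and the latter is square integrable. On $\R$ its modulus is even and its argument satisfies
\begin{equation}
\label{argG}
\Big|\arg G_\epsilon(u)-\frac\pi4\sgn u\Big|\leq\frac{\pi\epsilon}2 .
\end{equation}
Let $f=G_\epsilon^{1/p}$ and $\gamma=\frac\pi4(\frac kp-1)$. The identity $e^{\pm i(\gamma+\pi/4)}=e^{\pm i\pi/4}\cos\gamma-e^{\mp i\pi/4}\sin\gamma$ shows that
\[
[f]^k_p=G_\epsilon\cos\gamma-\overline{G_\epsilon}\,\sin\gamma+O(\epsilon)\,|G_\epsilon|,
\]
uniformly on $\R$. Hence $\|P_+[f]^k_p\|/\|[f]^k_p\|\to\cos\gamma$ when $\epsilon\to0$. This ends the proof of (i) and (ii).

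Suppose now that $k>3p$. Choose an integer $n>(k+p)/(4p)$ and set, with principal branches,
\[
f(z)=\prod_{j=1}^n(z-j)^{-2/(k+p)} .
\]
The function $|f|^{2p}$ is integrable near each $j$ because $4p<k+p$, and at infinity by the choice of $n$. Since $|f(u+iy)|\leq|f(u)|$, we get $f\in H^{2p}$ and $f^p\in H^2$. On $\R$, each $u-j$ has argument $0$ or $\pi$, so $(k+p)\arg f\in2\pi\Z$. Therefore $[f]^k_p=\overline{f^p}$, which has only negative frequencies. $\Box$

The reversed signals are Schwarz--Christoffel integrands. Their phase is piecewise constant, and it jumps by $2\pi/(k+1)$ at each singularity when $p=1$. Multiplying such a jump by $k$ changes its sign modulo $2\pi$. Analyticity ties this jump to a modulus of size $|u-j|^{-2/(k+1)}$, which has finite energy exactly when $k>3$.

\paragraph{Median frequency}
The bound (\ref{half}) extends to any dimension, one direction at a time.

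\begin{corollary}
\label{median}
If $f\in L^2(\R^d)$ is non-zero and has its spectrum in a half-space $S$, then $\En_2(f,2S)\geq1/2$.
\end{corollary}

{\it Proof:}
An affine transformation reduces $S$ to $\{\om_1\geq0\}$. We apply (\ref{half}) along $u_1$ and integrate over the other variables. $\Box$

In one dimension, if the spectrum of $f$ is in $[a,b]$ then the energy spectrum of $[f]^2$ thus has a median in $[2a,2b]$.

\paragraph{Non-linear commutators}
For $k=1$, Theorem \ref{main} measures how far $|f|^{p-1}f$ is from being analytic. Its derivative at $p=1$ is the commutator of \citet{RW}.

\begin{corollary}
For $p\geq1/3$ and $f\in H^{2p}$,
\begin{equation}
\label{power}
\|P_-(|f|^{p-1}f)\|\leq\Big|\sin\frac{\pi(p-1)}{4p}\Big|\;\|f\|_{2p}^p .
\end{equation}
If $f\in H^a\cap H^b$ for some $a<2<b$, then
\begin{equation}
\label{flogf}
\|P_-(f\log|f|)\|\leq\frac\pi4\,\|f\| .
\end{equation}
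Both constants are sharp.
\end{corollary}

{\it Proof:}
By orthogonality, (\ref{power}) is equivalent to (\ref{mainineq}) for $k=1$. Since $P_-f=0$, dividing it by $|p-1|$ and letting $p\to1$ gives (\ref{flogf}), by dominated convergence. For the optimality of $\pi/4$, observe that $G_\epsilon\log G_\epsilon\in H^2$ and that (\ref{argG}) implies
\[
G_\epsilon\log|G_\epsilon|-G_\epsilon\log G_\epsilon=-i\,G_\epsilon\arg G_\epsilon=\frac\pi4\,\overline{G_\epsilon}+O(\epsilon)\,|G_\epsilon| .\qquad\Box
\]

\section{Band-Pass Signals}
\label{bandpass}

The signals of the previous section are singular, and hence cover infinitely many octaves. We now measure how much reversal remains when the ratio between the highest and lowest frequencies is at most $N$. Let
\[
e_k(N)=\inf\big\{\En_k(f,[0,\infty)):f\neq0\mbox{ has its spectrum in }[1,N]\big\}.
\]
By dilation and density, $e_k(N)$ decreases to the infimum $e_k(\infty)$ over all analytic signals. Theorem \ref{main} gives $e_2(\infty)=1/2$ and $e_k(\infty)=0$ for $k\geq3$.

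\begin{theorem}
\label{rates}
For $N\geq2$,
\[
e_3(N)\asymp(\log N)^{-2}\qquad\mbox{and}\qquad e_k(N)\asymp N^{-\frac{k-3}{k+1}}\quad\mbox{if }k\geq4 .
\]
\end{theorem}

The lower bounds are proved in Section \ref{lower} and the upper bounds in Section \ref{upper}. Both use a fixed Schwartz window $\chi\geq0$, with spectrum in $[-1/2,1/2]$ and such that $\chi\geq1$ on $[0,1]$. One may take the square of a suitably dilated and scaled real band-limited Schwartz function.

\subsection{Lower Bounds by Localization}
\label{lower}

We set $\Lambda=(\log N)^2$ if $k=3$ and $\Lambda=N^{(k-3)/(k+1)}$ if $k\geq4$. The highest frequency alone controls the energy on a unit interval.

\begin{lemma}
\label{local}
Let $k\geq3$ and $N\geq2$. If $f\in L^2(\R)$ has its spectrum in $[0,N]$ then for any interval $I$ of length $1$
\begin{equation}
\label{localineq}
\int_I|f|^2\,du\leq C\,\Lambda\,\|P_+[f]^k\|^2 .
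\end{equation}
\end{lemma}

{\it Proof:}
We suppose that $f\neq0$ and define $h,g,\zeta,R$ as in (\ref{lift}), with $p=1$. For $2\leq s<\infty$ we have $f\in H^s$, and $g\in H^s$ by the M. Riesz theorem. Hence $\zeta\in H^{s/(k+1)}$. Writing $f$ as a convolution of itself with a dilated Schwartz kernel gives the Nikolskii inequality $\|f\|_\infty\leq CN^{1/s}\|f\|_s$, where $C$ does not depend on $s$.

Choose $s$ so that $q=s/(k+1)\in(1/2,1)$, which implies $s>2$. Since $R^{q-2}|R-\zeta|^2=|f|^{s-2}|h|^2$, (\ref{strong}) gives
\[
\sin^2\Big(\frac\pi{2q}\Big)\,\|f\|_s^s\leq\|f\|_\infty^{s-2}\,\|h\|^2 .
\]
With the Nikolskii inequality we get
\begin{equation}
\label{Ls}
\sin\Big(\frac\pi{2q}\Big)\,\|f\|_s\leq C\,N^{1/2-1/s}\,\|h\| .
\end{equation}

If $k=3$ we take $s=2+1/\log N<4$. Then $N^{1/2-1/s}\leq2$ and
\[
\sin\frac\pi{2q}=\sin\frac{\pi(s-2)}s\geq\frac1{2\log N}.
\]
Since $\int_I|f|^2du\leq\|f\|_s^2$, this proves (\ref{localineq}).

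If $k\geq4$ we take $s=k-1$. The Cauchy--Schwarz inequality and (\ref{Ls}) give
\[
Z:=\int R^{-1/2}|R-\zeta|\,du=\int|f|^{\frac{k-1}2}\,|h|\,du\leq\|f\|_{k-1}^{\frac{k-1}2}\,\|h\|\leq C\,N^{\frac{k-3}4}\,\|h\|^{\frac{k+1}2}.
\]
As $(k+1)/2\geq2$, we also have $\zeta\in H^{1/2}$. For $\alpha=4/(k+1)<1$, (\ref{weak}) implies
\[
\int_I|\zeta|^{\alpha/2}\,du\leq\int_0^\infty\alpha\,t^{\alpha-1}\min(1,4Z/t)\,dt=\frac{(4Z)^\alpha}{1-\alpha}\leq C\,\Lambda\,\|h\|^2 .
\]
At a point where $|f|>2|h|$ we have $|g|\geq|f|/2$, and hence $2|\zeta|\geq|f|^{k+1}$. Thus $|f|^2\leq4|h|^2+(2|\zeta|)^{\alpha/2}$ everywhere, and integrating over $I$ proves (\ref{localineq}). $\Box$

\paragraph{Sliding windows}
The gap at low frequencies turns this local bound into a global one. Let $f$ have its spectrum in $[1,N]$, and let $h=P_+[f]^k$. For $t\in\R$, the signal $f_t(u)=e^{-iu/2}\chi(u-t)f(u)$ has its spectrum in $[0,N]$. By (\ref{window}), $[f_t]^k$ is the product of $[f]^k$ and $e^{-iku/2}\chi(u-t)$. This last factor has no positive frequency, so $P_-[f]^k$ does not contribute to $P_+[f_t]^k$. Lemma \ref{local} therefore gives
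\[
\int_t^{t+1}|f|^2\,du\leq\int_t^{t+1}|f_t|^2\,du\leq C\,\Lambda\int\chi(u-t)^2\,|h(u)|^2\,du .
\]
Integrating in $t$ yields $\|f\|^2\leq C\Lambda\|h\|^2$, which is the lower bound of Theorem \ref{rates}.

\subsection{Upper Bounds with Koebe Signals}
\label{upper}

We write $\|V\|_\T$ for the root mean square of a $2\pi$ periodic function $V$. The integer translates of $\widehat\chi$ do not overlap, so $\|\chi V\|=\|\chi\|\,\|V\|_\T$. If $V$ has its frequencies in $\{1,\dots,J\}$ then $f=\chi V$ has its spectrum in $[1/2,J+1/2]$. Since $P_+\overline f=0$ and $[f]^k=\chi[V]^k$, a dilation gives
\begin{equation}
\label{test}
e_k(2J+1)\leq\frac{\|[V]^k-\overline V\|_\T^2}{\|V\|_\T^2}.
\end{equation}
Because $e_k$ is non-increasing and at most $1$, it is enough to consider large integers $J$.

\paragraph{Harmonics above three}
Let $n=k+1\geq5$. The $n$th root transform of the Koebe function is
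\begin{equation}
\label{koebe}
K_n(u)=e^{iu}\,(1+e^{inu})^{-2/n}=\sum_{j\geq0}\binom{-2/n}j\,e^{i(1+nj)u}.
\end{equation}
Its coefficients are $O(j^{2/n-1})$, so they are square summable. Since $K_n^n=(2\cos(nu/2))^{-2}>0$, we have $[K_n]^k=\overline{K_n}$. Let $V$ be the partial sum over frequencies at most $J$. Then $\|V\|_\T\geq1$, and (\ref{lip}) gives
\[
\|[V]^k-\overline V\|_\T^2\leq(k+1)^2\,\|V-K_n\|_\T^2\leq C\,J^{4/n-1}=C\,J^{-\frac{k-3}{k+1}} .
\]
With (\ref{test}), this is the upper bound for $k\geq4$.

\paragraph{Third harmonic}
The function $K_4$ has infinite energy, and we taper it logarithmically near its singularities. For a large integer $M$, define
\[
v=1+(1-1/M)\,e^{4iu},\qquad L=1+\log(Mv),\qquad W=e^{iu}\,v^{-1/2}\,L .
\]
We have $\Re v\geq1/M$, $\Re L\geq1$, $|\Im L|\leq\pi/2$ and $|L|\leq3M|v|$. Moreover $W^4=(e^{-2iu}v)^{-2}L^4$, where $|\Im(e^{-2iu}v)|\leq1/M$. The identity $|e^{2i\varphi(z)}-1|=2|\Im z|/|z|$ then gives
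\[
|[W]^3-\overline W|=|W|\,|e^{4i\varphi(W)}-1|\leq|W|\Big(\frac2{M|v|}+\frac{2\pi}{|L|}\Big)\leq(6+2\pi)\,|v|^{-1/2}.
\]
Since $|v|\asymp1/M+\operatorname{dist}(4u,\pi+2\pi\Z)$ and $|L|\geq1+\log(M|v|)$, integration yields
\[
\|[W]^3-\overline W\|_\T^2\leq C\log M\qquad\mbox{and}\qquad\|W\|_\T^2\geq C^{-1}(\log M)^3 .
\]

As a function of $z=e^{4iu}$, the product $v^{-1/2}L$ is holomorphic and $O(M)$ on the disc $|z|\leq1+1/(2M)$, where $\Re v\geq1/(2M)$. Truncating its Taylor series at degree $M^2$ thus changes $W$ by $O(M(1+1/(2M))^{-M^2})=o(1)$ in norm. By (\ref{lip}), the truncated function satisfies the same two estimates as $W$. Inserting it in (\ref{test}) with $J=4M^2+1$ gives $e_3(8M^2+3)\leq C(\log M)^{-2}$. This completes the proof of Theorem \ref{rates}. $\Box$

\section{Energy in Transposed Balls}
\label{balls}

The transposition principle of \citet{MZR} is formulated for a spectrum in a ball $B(\la,\Delta)$ of $\R^d$. We allow a relative margin $\delta\geq0$ around the transposed ball, and define
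\[
m_{k,d}(\delta)=\inf\big\{\En_k\big(f,B(k\la,(1+\delta)k\Delta)\big):f\neq0\mbox{ has its spectrum in }B(\la,\Delta)\big\}.
\]
This number does not depend on $\la$ or $\Delta$. It satisfies
\begin{equation}
\label{mono}
m_{k,d+1}(\delta)\leq m_{k,d}(\delta).
\end{equation}
Indeed, by density it is enough to consider an $f$ whose spectrum is a compact subset of the open unit ball of $\R^d$. For small $\eta$, the spectrum of $f(u)\chi(\eta u_{d+1})$ is in the unit ball of $\R^{d+1}$. Its harmonic is $[f(u)]^k\chi(\eta u_{d+1})$, and a ball of $\R^{d+1}$ is contained in the cylinder over the ball of $\R^d$ with the same radius.

\subsection{Intervals for 1D Signals}

Energy may leave an interval through both ends. Corollary \ref{median} bounds each loss by one half, which does not exclude that nothing remains. The next theorem shows that the two ends cannot cooperate in this way.

\begin{theorem}
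\label{interval}
For $k\geq2$, $\delta\geq0$ and $N=1+2/\delta$, with $N=\infty$ if $\delta=0$,
\begin{equation}
\label{transfer}
\frac{e_k(N)}{4\,(5k+7)^2}\leq m_{k,1}(\delta)\leq e_k(N).
\end{equation}
Consequently $0<m_{2,1}(0)\leq1/2$, whereas $m_{k,1}(0)=0$ for $k\geq3$. For $0<\delta\leq1$,
\[
m_{3,1}(\delta)\asymp\big(\log(2/\delta)\big)^{-2}\qquad\mbox{and}\qquad m_{k,1}(\delta)\asymp\delta^{\frac{k-3}{k+1}}\quad\mbox{if }k\geq4 .
\]
\end{theorem}

{\it Proof:}
For the band $[\delta,2+\delta]$, the enlarged transposed interval starts at $0$. This proves the upper bound for $\delta>0$. The case $\delta=0$ follows from $m_{k,1}(0)\leq m_{k,1}(\delta)$.

For the lower bound, let $f$ have its spectrum in $[-1,1]$, with $\|f\|=1$. We write $r=|f|$, $c=(1+\delta)k$ and $m=\En_k(f,[-c,c])$. By (\ref{grad}) and the Plancherel formula,
\[
k^2(1-\|f'\|^2)+(k^2-1)\|r'\|^2=\frac1{2\pi}\int(k^2-\om^2)\,\big|\widehat{[f]^k}(\om)\big|^2d\om\leq k^2m .
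\]
Both terms on the left are non-negative. Let $w=f+f''$. Since $(1-\om^2)^2\leq1-\om^2$ on $[-1,1]$, we get
\begin{equation}
\label{small}
\|w\|^2\leq m\qquad\mbox{and}\qquad\|r'\|^2\leq\tfrac43\,m .
\end{equation}

We split $f=f_++f_-$ with $f_\pm=(f\mp if')/2$. A direct calculation gives
\begin{equation}
\label{slow}
|(e^{\mp iu}f_\pm)'|=|w|/2 .
\end{equation}
Wherever these two waves overlap they produce beats in $r$, which (\ref{small}) limits. Precisely, let $I_u=[u-\pi/2,u+\pi/2]$. For $|t|\leq\pi/2$, (\ref{slow}) implies
\[
|f(u+t)-f_+(u)e^{it}-f_-(u)e^{-it}|\leq\int_{I_u}|w| .
\]
Over this range of $t$, the maximum and the minimum of $|f_+(u)e^{it}+f_-(u)e^{-it}|$ differ by $2\min(|f_+(u)|,|f_-(u)|)$. Hence
\[
2\min(|f_+(u)|,|f_-(u)|)\leq\int_{I_u}(|r'|+2|w|).
\]
The Young inequality and (\ref{small}) give $\|\min(|f_+|,|f_-|)\|\leq\frac\pi2(\frac2{\sqrt3}+2)\sqrt m\leq5\sqrt m$. By (\ref{lip}), $|[z+z']^k-[z]^k-[z']^k|\leq(k+1)\min(|z|,|z'|)$, so
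\begin{equation}
\label{split}
\big\|[f]^k-[f_+]^k-[f_-]^k\big\|\leq5(k+1)\sqrt m .
\end{equation}

Next, (\ref{lip}) and (\ref{slow}) give $\|(e^{\mp iku}[f_\pm]^k)'\|\leq k\sqrt m/2$. Since $|\om\mp k|\geq k$ when $\pm\om\leq0$, it follows that $\|P_\mp[f_\pm]^k\|\leq\sqrt m/2$. Together with (\ref{split}) this yields
\begin{align*}
\|P_{[-c,\infty)}[f_-]^k\|&\leq\|P_+[f_-]^k\|+\|P_{[-c,0]}[f]^k\|+\|P_-[f_+]^k\|+5(k+1)\sqrt m\\
&\leq(5k+7)\sqrt m .
\end{align*}
Replacing $f$ by $\overline f$ if necessary, we may suppose that $\|f_-\|\geq1/2$. The spectrum of $e^{i(1+\delta)u}f_-$ is in $[\delta,2+\delta]$, so the square of the left side is at least $e_k(N)/4$. This proves (\ref{transfer}). The other statements follow from Theorems \ref{main} and \ref{rates}. $\Box$

The factor in (\ref{transfer}) is not optimized. We expect that $m_{2,1}(0)=1/2$, but we have proved the sharp constant only for half-lines.

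\subsection{Discs for Images}

In two dimensions a new mechanism appears. A wave which goes through a focus undergoes a phase shift of $\pi/2$, known in optics as the Gouy phase \citep{Siegman}. The second harmonic doubles this shift, although a wave of doubled frequency would again be shifted by $\pi/2$ only. The excess is exactly what separates the second harmonic of $G_\epsilon$ from the third.

\begin{theorem}
\label{images}
For $k\geq2$ and $d\geq1$, $m_{k,d}(0)>0$ if and only if $k=2$ and $d=1$.
\end{theorem}

{\it Proof:}
By Theorem \ref{interval} and (\ref{mono}), we only need to prove that $m_{2,2}(0)=0$. We write $u=(t,y)$ and $\om=(\tau,\xi)$. When $\eta$ decreases to $0$, the ellipses $E_\eta=\{\tau\geq\xi^2+\eta\tau^2\}$ increase to the parabolic domain $\Omega=\{\tau\geq\xi^2\}$, up to a null set. If $f\neq0$ has its spectrum in $\Omega$ then, by affine invariance and continuity,
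\begin{equation}
\label{parab}
m_{2,2}(0)\leq\liminf_{\eta\to0}\En_2(P_{E_\eta}f,2E_\eta)\leq\En_2(f,2\Omega).
\end{equation}

For $j=1,2$, consider the Gaussian beams
\[
\Gamma_j(t,y)=(2\pi)^{-1/4}\,(1/j-it)^{-1/2}\exp\Big(-\frac{j\,y^2}{4(1/j-it)}\Big).
\]
They have norm $1$ in $L^2(dy)$ for each $t$, and their Fourier transform along $y$ is a constant multiple of $e^{-\xi^2/j^2}e^{it\xi^2/j}$. For $a\in L^2(\R)$, the Fourier transform of $a(t)\Gamma_j(t,y)$ is thus a constant multiple of $\widehat a(\tau-\xi^2/j)\,e^{-\xi^2/j^2}$. Since $j\Omega=\{\tau\geq\xi^2/j\}$, we get
\begin{equation}
\label{beam}
\|a\,\Gamma_j\|=\|a\|\qquad\mbox{and}\qquad\|P_{j\Omega}(a\,\Gamma_j)\|=\|P_+a\| .
\end{equation}

Let $y=|t|s$ with $s$ fixed and $|t|\to\infty$. Then $|t|^{1/2}|\Gamma_j|$ converges to $(2\pi)^{-1/4}e^{-s^2/4}$, and it is bounded by $e^{-s^2/8}$ for $|t|\geq1$. The phase of $\Gamma_j$ is
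\[
\frac12\arctan(jt)-\frac{j\,t\,y^2}{4(t^2+j^{-2})}=\frac\pi4\sgn t-\frac{j\,t\,s^2}4+o(1).
\]
By dominated convergence,
\[
D(t):=\big\|[\Gamma_1(t,\cdot)]^2-e^{i\frac\pi4\sgn t}\,\Gamma_2(t,\cdot)\big\|_{L^2(dy)}\longrightarrow0\quad\mbox{when }|t|\to\infty,
\]
and $D\leq2$ everywhere.

We now take $f=a\,\Gamma_1$ with $a(t)=T^{-1/2}G_\epsilon(t/T)/\|G_\epsilon\|$. By (\ref{beam}), $\|f\|=1$ and the spectrum of $f$ is in $\Omega$. Let $b=[a]^2e^{i\frac\pi4\sgn t}$. When $T\to\infty$,
\[
\|[f]^2-b\,\Gamma_2\|^2=\int|a(t)|^2D(t)^2\,dt\longrightarrow0 .
\]
By (\ref{argG}), $|b+\overline a|\leq\frac{3\pi\epsilon}2|a|$, so $\|P_+b\|\leq3\pi\epsilon/2$. With (\ref{beam}) and (\ref{parab}) we obtain $m_{2,2}(0)\leq(3\pi\epsilon/2)^2$, for arbitrarily small $\epsilon$. $\Box$

Each half-plane which contains the transposed disc carries at least half of the energy of $[f]^2$, by Corollary \ref{median}. Their intersection may nevertheless carry almost none.

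\subsection{High Order Harmonics}

Under their hypotheses, \citet{MZR} place the whole spectrum of $[f]^k$ in $B(k\la,(k+1)\Delta)$, which corresponds to $\delta=1/k$. For general band-limited signals, the fraction guaranteed in this larger ball tends to $0$ with $k$. More generally, a bound which is uniform in $k$ requires a fixed relative margin.

\begin{theorem}
\label{high}
For any $d\geq1$ and any sequence $\delta_k\geq0$, $m_{k,d}(\delta_k)\to0$ when $k\to\infty$ if and only if $\delta_k\to0$.
\end{theorem}

{\it Proof:}
The condition is necessary by (\ref{cheb}). Conversely, suppose that $\delta_k\to0$. By (\ref{mono}) we may take $d=1$.

Outside a discrete set, the function $K_5$ of (\ref{koebe}) is smooth and non-zero, with a locally constant phase. Let $\vartheta$ be a smooth function supported in $[-1,1]$, with $\vartheta(0)=1$. We define $V_J$ by multiplying the coefficient of $K_5$ at each frequency $n$ by $\vartheta(n/J)$. This is a convolution with a Schwartz approximate identity. Hence $V_J\to K_5$ in $L^2(\T)$, and locally in $C^1$ outside the discrete set. The phase derivative of $V_J$ thus tends to $0$ almost everywhere.

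Given $\epsilon>0$, we can therefore fix $J$ so that $f=\chi V_J/\|\chi V_J\|$ has a phase derivative $\varphi'$ which satisfies
\[
\int_{\{\varphi'\geq1/4\}}|f|^2\,du\leq\epsilon .
\]
Let $\mu_k$ be the probability measure defined by $\mu_k(S)=\En_k(f,kS)$. By dominated convergence, for each $s\in\R$,
\[
\int e^{is\om}d\mu_k(\om)=\int[f(u+s/k)]^k\,\overline{[f(u)]^k}\,du\longrightarrow\int|f(u)|^2\,e^{is\varphi'(u)}\,du .
\]
By the L\'evy continuity theorem, $\mu_k$ converges weakly to the distribution of $\varphi'$ under $|f|^2du$. Hence $\limsup_k\En_k(f,[k/4,\infty))\leq\epsilon$.

The spectrum of $f$ is in $[1/2,J+1/2]$. The enlarged transposition of this interval starts at $k(1-\delta_kJ)/2$, which exceeds $k/4$ for large $k$. Thus $\limsup_km_{k,1}(\delta_k)\leq\epsilon$. $\Box$

\section{Wavelet Harmonic Correlations of Opposite Signs}
\label{wavelets}

\citet{MZR} represent a real signal $x$ by correlations between $[x\star\psi_\la]^k$ and $[x\star\psi_{\la'}]^{k'}$, where $\psi_\la$ is an analytic wavelet of mean frequency $\la$. For non-zero $k$ and $k'$, a coefficient is kept only when
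\begin{equation}
\label{rule}
|k\la-k'\la'|\leq\beta\,(|k\la|+|k'\la'|),
\end{equation}
where $\beta$ is an empirical constant. In one dimension, the pairs with $k>0>k'$ are those which violate this condition most. One harmonic should have only positive frequencies and the other only negative ones, so they are discarded for every $\beta<1$.

With $l=-k'\geq1$, the normalized modulus of such a correlation is
\[
c_{k,l}(x)=\frac{\big|\int[x\star\psi_\la]^k\,[x\star\psi_{\la'}]^l\,du\big|}{\|x\star\psi_\la\|\;\|x\star\psi_{\la'}\|},
\]
defined when the denominator is non-zero. The next corollary gives its largest value. It applies to the bump wavelets of \citet{MZR}.

\begin{corollary}
Let $\widehat\psi_\la$ and $\widehat\psi_{\la'}$ be bounded and vanish on $(-\infty,0]$. Then $c_{1,1}(x)=0$ and $c_{2,1}(x)\leq1/\sqrt2$. If moreover $\la'=\la$, and $\widehat\psi_\la$ is continuous and has no zero on some interval $(0,\om_0)$, then the supremum over real $x\in L^2(\R)$ is
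\[
\sup_xc_{k,l}(x)=\left\{\begin{array}{ll}0&\mbox{if }k+l=2\\1/\sqrt2&\mbox{if }k+l=3\\1&\mbox{if }k+l\geq4.\end{array}\right.
\]
\end{corollary}

{\it Proof:}
For $f,g\in H^2$ we have $|\int[f]^kg\,du|\leq\|P_-[f]^k\|\,\|g\|$. With (\ref{half}), this proves the first statement.

If $\la'=\la$ and $f=x\star\psi_\la$ then
\[
c_{k,l}(x)=\|f\|^{-2}\,\Big|\int|f|^2\,e^{i(k+l)\varphi(f)}\,du\Big|\leq1 .
\]
This expression is continuous in $f\neq0$ and invariant under dilations. Signals with compact spectrum in $(0,\infty)$ are dense in $H^2$. After a dilation, the spectrum of such a signal is in $(0,\om_0)$, and it can be written $x\star\psi_\la$ with $x$ real. We may thus take the supremum over all non-zero $f\in H^2$.

For $f=G_\epsilon$ and $\epsilon\to0$, the expression tends to $|\cos((k+l)\pi/4)|$, by (\ref{argG}) and because $|G_\epsilon|$ is even. This settles the cases $k+l=3$ and $k+l=4$. If $k+l\geq5$, Theorem \ref{main}(iii) provides an $f$ with $[f]^{k+l-1}=\overline f$, for which the expression equals $1$. $\Box$

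\paragraph{Typical and worst-case signals}
A rectifier generates the harmonics $\pm1$ and all even harmonics. For any signal, its normalized correlation of indices $(2,-1)$ is at most $1/\sqrt2$, while those of indices $(2,-2)$ and $(4,-1)$ can be arbitrarily close to $1$. No constant $\beta<1$ therefore makes all the coefficients excluded by (\ref{rule}) small for all signals.

This does not contradict the concentration observed numerically by \citet{MZR}. By Theorem \ref{rates}, a nearly complete reversal requires the energy of $x\star\psi_\la$ to spread over many octaves. For a bump wavelet, the spectrum of $x$ must then compensate the fast decay of $\widehat\psi_\la$ near $0$. For a wavelet whose spectrum is in $[a,Na]$ with $a>0$, the lower bounds of Theorem \ref{rates} hold for every input signal.

\end{document}
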